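\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
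\newcommand{\sR}{\mathsf{R}}
\newcommand{\sJ}{\mathsf{J}}
\allowdisplaybreaks[3]

\title{\bfseries Accelerated Sampling without Smoothing:\\
Active-Trace Complexity Bounds for a Coordinate Jump Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a coordinate sampler that leaves $\pi\propto e^{-U}$ invariant and contracts relative entropy by the factor $12/13$ in each round, for every $m$-strongly convex $U:\R^d\to\R$ with finite Fisher information. No smoothness or separability is assumed. At equilibrium, a suitably tuned round makes $13\sum_i\sqrt{\cI_i/m}$ coordinate updates on average, where $\cI_i=\E_\pi(\partial_iU)^2$ is the \emph{mean} curvature in direction $i$.
For $U=f+g$, with $f$ strongly convex and $L_f$-smooth and $g$ convex and $G$-Lipschitz, this gives $\sqrt m\,W_2$ error $\varepsilon$ from a Gaussian start after
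\[
  O\bigl(d\sqrt\kappa\,\log(ed\kappa/\varepsilon)\bigr)
  \quad\text{expected coordinate updates},
  \qquad \kappa=\frac{L_f+G^2/d}{m}.
\]
For models with bounded local interactions, including deblurring with isotropic total variation, the expected running time is $\widetilde O(d\sqrt\kappa)$. The proof combines a Brenier map in an auxiliary position with a triangular map in a bounded offset.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Many posterior distributions in imaging and sparse regression have the composite form
\[
  \pi(\dd x)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d,
\]
with $f$ being $m$-strongly convex and $L_f$-smooth, and $g$ convex and $G$-Lipschitz but not differentiable. A standard sampler is the Moreau--Yosida unadjusted Langevin algorithm (MYULA) \citep{DMP}, which discretizes the Langevin diffusion of a smoothed potential $f+g_\lambda$.

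Xin and Zhang \citep{XZtrace,XZcorrector,XZlinear} showed that the discretization error of MYULA is governed by the average curvature of $g_\lambda$, its mean \emph{active trace}, and not by the maximal curvature $\lambda^{-1}$. In particular, the smoothed target $\pi_\lambda$ satisfies, for every $\lambda>0$,
\begin{equation}\label{eq:R}
  \E_{\pi_\lambda}\norm{\nabla(f+g_\lambda)}^2
  =\E_{\pi_\lambda}\tr\nabla^2(f+g_\lambda)\le R^2,
  \qquad R:=\frac{G+\sqrt{G^2+4\tau_f}}2,
\end{equation}
where $\tau_f=\sup\tr\nabla^2f$ \citep[Lemma~7.1]{XZcorrector}. This led to accuracy dependence $\widetilde O(\varepsilon^{-4/3})$ in \citep{XZcorrector} and then $\widetilde O(\varepsilon^{-1})$ in \citep{XZlinear}.

The maximal curvature still limits the step size in these results, and the bounds are polynomial in both $d$ and $\varepsilon^{-1}$. For $\ell_1$ and total-variation penalties $G^2$ is proportional to $d$, and the two iteration bounds become $\widetilde O(d^{4/3}\varepsilon^{-4/3})$ and $\widetilde O(d^2\varepsilon^{-1})$. We ask whether mean curvature can control the whole cost of a sampler. We show that it can, and that the cost is proportional to its square root.

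\paragraph{Main result.}
Let $U$ be any finite $m$-strongly convex potential with $\cI_i:=\E_\pi(\partial_iU)^2<\infty$. When $U$ is smooth, $\cI_i=\E_\pi\partial_{ii}U$. Theorem~\ref{thm:contraction} gives a $\pi$-invariant kernel $P$ such that
\[
  \KL(\mu P\,\|\,\pi)\le\frac{12}{13}\KL(\mu\,\|\,\pi)
  \qquad\text{for all }\mu.
\]
One application of $P$ at equilibrium makes $13\sum_i\sqrt{\cI_i/m}$ coordinate updates on average. This is the rate $\sum_i\sqrt{L_i/m}$ of accelerated coordinate descent \citep{AQRY,NS}, with each worst-case curvature $L_i$ replaced by a mean. The mean stays finite when $U$ has kinks.

For composite targets, Theorem~\ref{thm:complexity} also controls the cost far from equilibrium. Starting from a Gaussian around an approximate minimizer,
\[
  O\!\left(\sqrt{\frac{L_f+G^2/d}{m}}\;\log\frac{ed\kappa}{\varepsilon}\right)
\]
sweeps suffice in expectation for $\sqrt m\,W_2$ error $\varepsilon$. Here a sweep means $d$ coordinate updates, and $\kappa$ is the ratio under the square root. The penalty enters only through $G^2/d$, which does not grow with the dimension for total variation or group lasso. Theorem~\ref{thm:time} turns this count into a running time $\widetilde O(d\sqrt\kappa)$ when each coordinate interacts with boundedly many others.

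\paragraph{Proof approach.}
The sampler keeps the state $x$ inside a small box around an auxiliary position $y$. The position moves with a Gaussian momentum $p$, and the momentum is driven by the exact force $-\nabla U(x)$. The state $x$ moves only by coordinate jumps, so the motion between jumps is explicit. Coordinate $i$ jumps at a rate that grows like $(\partial_iU(x))^2$. This choice has two effects. The mean rate is a Fisher information. The entropy dissipated by the jumps also carries the weight $(\partial_iU)^2$, and this weight replaces the curvature bound that a coordinatewise transport argument would otherwise need.

The algorithm is not MYULA, and its unit of cost is different. A coordinate update consists of one draw from an explicit one-dimensional density and the recomputation of those partial derivatives that changed. For an unstructured potential, the latter may cost a full subgradient.
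Section~\ref{sec:related} discusses earlier work, Sections~\ref{sec:preliminaries}--\ref{sec:results} define the sampler and state the results, and Sections~\ref{sec:main-proof}--\ref{sec:transport} prove them. Appendix~\ref{app:implementation} gives the implementation.

\section{Related Work}\label{sec:related}

\paragraph{Active-trace analysis.}
Our starting point is \citep{XZcorrector}, from which we take the composite assumptions, the constant $R$, and the principle of charging for mean curvature. An exponential drift estimate close to our Lemma~\ref{lem:drift} appears in \citep{XZlinear}. Those papers study MYULA itself. We change the transition, so that there is neither a smoothing bias nor a discretization bias.

\paragraph{High-accuracy composite samplers.}
The auxiliary position comes from the proximal sampler of Lee, Shen and Tian \citep{LST}, although our offset is bounded rather than Gaussian. Fan, Yuan and Chen \citep{FYC} obtain $\widetilde O((L_f\sqrt d+G^2)/m)$ iterations of that sampler, which is linear in $d$ for total variation. Liu and Chewi \citep{LiuChewi} obtain $\widetilde O(L_f\sqrt d/m)$ iterations when Gaussian tilts of $e^{-g}$ can be sampled exactly. For total variation, that oracle is itself a high-dimensional sampling problem. The preprint \citep{Terminal} combines smoothing with a final rejection step.

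\paragraph{Coordinate methods.}
Ascolani, Lavenant and Zanella \citep{ALZ} prove that the Gibbs sampler contracts entropy in a number of sweeps linear in the condition number; see also Power \citep{Power}. There the nonsmooth part of the potential must be separable. We borrow from \citep{ALZ} the use of a triangular map to split entropy among coordinates. The work closest in aim is \citep{AccGibbs}, which develops a dimension-free ballistic variant of the Gibbs sampler for conditionally conjugate models. Our results require neither conjugacy nor smoothness. To our knowledge, the literature contains no square-root rate with logarithmically many sweeps for nonseparable nonsmooth penalties.

\paragraph{Acceleration in relative entropy.}
Lu \citep{Lu} proved accelerated entropy decay for underdamped Langevin dynamics by pairing the momentum with a Brenier displacement. Monmarch\'e and Wang \citep{MW} and Mitra et al.\ \citep{Mitra} treat ideal randomized Hamiltonian dynamics. Lemma~\ref{lem:position} below is a time-averaged form of Lu's argument. These results concern continuous dynamics that must still be simulated. For smooth targets, the implementable methods of \citep{ProxBPS,Reflected} use $\widetilde O(\sqrt{L_f/m}\,d^{1/4})$ gradients from a warm start. Zhou and Suzuki \citep{ZS} rule out polylogarithmic dimension dependence in the number of gradient queries. This does not conflict with our bound, because one sweep evaluates partial derivatives at $d$ different points.

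\section{Preliminaries}\label{sec:preliminaries}

\subsection{Basic notation and entropy}

A measure and its Lebesgue density share the same symbol, and $\varphi$ is the standard Gaussian density on $\R^d$. The letters $c,C$ denote positive universal constants. We write $A\asymp B$ when $cB\le A\le CB$, and $\widetilde O$ hides logarithmic factors.

We use the chain rule, convexity, lower semicontinuity and data processing for the relative entropy $\KL$, together with the variational inequality
\begin{equation}\label{eq:DV}
  \E_\nu F\le\KL(\nu\|\mu)+\log\E_\mu e^F .
\end{equation}
If $\mu$ is $m$-strongly log-concave, Talagrand's inequality gives $mW_2^2(\nu,\mu)\le2\KL(\nu\|\mu)$; see \citep[Chapter~9]{Villani}. For $a,b>0$ put
\[
  \theta(a,b):=a\log(a/b)-a+b .
\]
Applying $\log t\le t-1$ at $t=\sqrt{b/a}$ and at $t=jb/a$ gives
\begin{equation}\label{eq:theta}
  (\sqrt a-\sqrt b)^2\le\theta(a,b),
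  \qquad
  a\log j-b(j-1)\le\theta(a,b)\quad(j>0).
\end{equation}

\subsection{Two transport maps}\label{sec:maps}

Let $\nu,\nu^*$ be positive probability densities on $\R^d$ with finite second moments. The Brenier map is the gradient $T=\nabla\psi$ of a convex function $\psi:\R^d\to\R$. It sends $\nu$ to $\nu^*$ and attains $W_2(\nu,\nu^*)$. The Alexandrov Hessian $M$ of $\psi$ satisfies
\begin{equation}\label{eq:MA}
  M(y)\succ0,\qquad \nu(y)=\nu^*(T(y))\det M(y)\qquad\text{for a.e. }y;
\end{equation}
see \citep[Theorems~2.12 and~4.8]{Villani}.

Now let $\nu,\nu^*$ be bounded positive probability densities on $(-1,1)^d$, with $\nu^*$ continuous. The Knothe--Rosenblatt map $z\mapsto z^*$ matches their successive conditional distribution functions. Thus $z_i^*\in(-1,1)$ depends only on $z_1,\dots,z_i$. As a function of $z_i$, it is a Lipschitz distribution function followed by a $C^1$ quantile function, so it is increasing and absolutely continuous. The chain rule gives
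\begin{equation}\label{eq:KR}
  j_i:=\frac{\partial z_i^*}{\partial z_i}>0,
  \qquad \nu(z)=\nu^*(z^*)\prod_{i=1}^dj_i\qquad\text{for a.e. }z.
\end{equation}
The construction is measurable in any parameters on which the densities depend measurably.

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The target is $\pi(\dd x)\propto e^{-U(x)}\dd x$. We write $\nabla U$ for a fixed Borel selection of the subdifferential.

\begin{assumption}[General target]\label{ass:general}
The function $U:\R^d\to\R$ is $m$-strongly convex, with $m>0$, and $\cI_i:=\E_\pi(\partial_iU)^2<\infty$ for all $i$.
\end{assumption}

Each coordinate has variance at most $1/m$, so the Cram\'er--Rao inequality gives $\cI_i\ge m$.

\begin{assumption}[Composite target]\label{ass:composite}
We have $U=f+g$, where $f\in C^2(\R^d)$ satisfies $mI\preceq\nabla^2f\preceq L_fI$ with $m>0$, and $g$ is convex and $G$-Lipschitz.
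\end{assumption}

Assumption~\ref{ass:composite} implies Assumption~\ref{ass:general}. Under it, define $R$ by \eqref{eq:R} and set
\begin{equation}\label{eq:kappa}
  \kappa:=\frac{L_f+G^2/d}{m},
  \qquad\text{so that}\qquad
  \tau_f+G^2\le R^2\le2(\tau_f+G^2)\le2dm\kappa .
\end{equation}

\paragraph{The extended state.}
Fix widths $0<\sigma_i\le m^{-1/2}$, and put $\Sigma:=\diag(\sigma_1,\dots,\sigma_d)$ and $\gamma:=\sqrt m$. The state is
\[
  (y,p,z)\in\Omega:=\R^d\times\R^d\times(-1,1)^d,
  \qquad\text{and we always write}\quad x:=y+\Sigma z .
\]
Let $w(t):=-2\log(1-t^2)$ on $(-1,1)$, and define the probability density
\[
  \Pi(y,p,z)\propto\exp\Bigl\{-U(x)-\tfrac12\norm p^2-\sum_iw(z_i)\Bigr\}.
\]
Under $\Pi$, the variables $x\sim\pi$, $p\sim\varphi$ and $z_1,\dots,z_d$ are independent, and each $z_i$ has density $\frac{15}{16}(1-t^2)^2$. Direct calculation gives
\begin{equation}\label{eq:w}
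\begin{gathered}
  w'(t)=\frac{4t}{1-t^2},\qquad
  w''=\tfrac12w'^2+tw'+4\ge4,\qquad
  \E_\Pi w'(z_i)^2=10,\\
  1\le(1-t^2)^2(1+w'^2)\le16 .
\end{gathered}
\end{equation}
Set
\[
  b_i:=\sigma_i\partial_iU(x),\qquad
  s_i:=b_i+w'(z_i),\qquad
  a_i:=1+p_i^2+b_i^2+w'(z_i)^2 .
\]
Then $s_i=-\partial_{z_i}\log\Pi$ almost everywhere, and $\abs{p_is_i}\le a_i$. Define
\begin{equation}\label{eq:rates}
  r_i^\pm:=\frac1{\sigma_i}\Bigl(a_i\pm\frac12p_is_i\Bigr),
  \qquad\text{so that}\qquad
  \frac{a_i}{2\sigma_i}\le r_i^\pm\le\frac{3a_i}{2\sigma_i}.
\end{equation}

\paragraph{One round of the sampler.}
Given an input $x$, do the following.
\begin{enumerate}[label=\arabic*.]
\item Independently draw $p\sim\varphi$, offsets $z_i$ with density $\frac{15}{16}(1-t^2)^2$, and an exponential time $\tau$ of rate $\gamma$. Put $y=x-\Sigma z$.
\item Until time $\tau$, follow the flow
\begin{equation}\label{eq:flow}
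  \dot y=p,\qquad \dot p=-\nabla U(x),\qquad \dot z=-\Sigma^{-1}p,
\end{equation}
interrupted by \emph{coordinate updates}. Coordinate $i$ is updated at rate $r_i^-$. The update holds $y$, $p$ and the other offsets fixed, and redraws $z_i$ from the density on $(-1,1)$ proportional to $r_i^+\Pi$.
\item Return the value of $x$ at time $\tau$.
\end{enumerate}
Along \eqref{eq:flow}, $x$ is constant, $p$ is linear in time and $y$ is quadratic in time. An update changes only the $i$th coordinate of $x$. We denote the kernel of one round by $P$.

\section{Main Results}\label{sec:results}

\begin{theorem}[Entropy contraction without smoothness]\label{thm:contraction}
Under Assumption~\ref{ass:general}, let $0<\sigma_i\le m^{-1/2}$. For $\pi$-almost every input, a round almost surely has finitely many updates. Moreover, $\pi P=\pi$, and
\begin{equation}\label{eq:contraction}
  \KL(\mu P\,\|\,\pi)\le\frac{12}{13}\KL(\mu\,\|\,\pi)
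\end{equation}
whenever the right-hand side is finite. If the input has law $\pi$, the expected number of updates is
\begin{equation}\label{eq:stationary-count}
  \frac1{\sqrt m}\sum_{i=1}^d\Bigl(\frac{12}{\sigma_i}+\sigma_i\cI_i\Bigr).
\end{equation}
For $\sigma_i=\cI_i^{-1/2}$, this equals $13\sum_i\sqrt{\cI_i/m}$.
\end{theorem}

The contraction factor is the same for all admissible widths, so a poor choice of widths affects only the cost. For composite targets, a common explicit width suffices.

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Under Assumption~\ref{ass:composite}, let $0<\varepsilon\le1$, and let $x_0$ satisfy $U(x_0)\le\min U+d$. Set
\[
  \sigma_i=\sigma:=(m\kappa)^{-1/2},\qquad
  \mu_0:=N(x_0,\sigma^2I),\qquad
  N:=\Bigl\lceil13\log\frac{d(4+\log\kappa)}{\varepsilon^2}\Bigr\rceil .
\]
Then $\mu_N:=\mu_0P^N$ satisfies
\[
  \KL(\mu_N\|\pi)\le\frac{\varepsilon^2}2,\qquad
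  \sqrt m\,W_2(\mu_N,\pi)\le\varepsilon,\qquad
  \norm{\mu_N-\pi}_{\mathrm{TV}}\le\frac\varepsilon2 .
\]
The expected total number of coordinate updates is at most
\begin{equation}\label{eq:total}
  Cd\sqrt\kappa\,\log(ed\kappa/\varepsilon).
\end{equation}
\end{theorem}

A suitable $x_0$ can be found at the same square-root rate. With $\lambda=d/G^2$, the Moreau envelope satisfies $0\le g-g_\lambda\le d/2$, and $f+g_\lambda$ has condition number at most $\kappa$. From any point $\bar x$, Nesterov's method \citep{Nesterov} therefore finds $x_0$ with $O(\sqrt\kappa\log(2+(U(\bar x)-\min U)/d))$ gradient and proximal evaluations. The sampler itself uses no proximal map.

In the next theorem, real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

\begin{theorem}[Running time for local models]\label{thm:time}
Under Assumption~\ref{ass:composite}, suppose that $g$ is $\beta$-Lipschitz in each coordinate. Take $G=\beta\sqrt d$, so that $\kappa=(L_f+\beta^2)/m$. Suppose that $U$ is a sum of convex terms, each involving at most $\Delta$ coordinates, and that each coordinate occurs in at most $\Delta$ terms. Suppose also that a value and a subgradient of each term can be computed in constant time. Then the algorithm of Theorem~\ref{thm:complexity} can be simulated exactly in expected time
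\[
  C_\Delta\,d\sqrt\kappa\,\log(ed\kappa/\varepsilon)\log(ed),
\]
where $C_\Delta$ depends only on $\Delta$.
\end{theorem}

For example, consider an image with $d$ pixels and the potential
\[
  U(x)=\tfrac12\norm{Ax-o}^2+\tfrac m2\norm x^2+\beta_0\sum_{v}\norm{(Dx)_v}.
\]
Here $o$ is the observation, $A$ is a blur with bounded stencil, and $(Dx)_v\in\R^2$ is the forward-difference gradient at pixel $v$. Theorem~\ref{thm:time} applies with $\beta=(2+\sqrt2)\beta_0$ and gives running time
\[
  \widetilde O\Bigl(d\sqrt{1+(\norm A_{\mathrm{op}}^2+\beta_0^2)/m}\Bigr).
\]
To compute $x_0$ here, replace each $\beta_0\norm\cdot$ by its explicit Moreau envelope with parameter $\beta_0^{-2}$. This changes $U$ by at most $d/2$ and adds at most $8\beta_0^2$ to the smoothness constant. Each Nesterov step then costs $O(d)$.

The nonsmooth contribution to \eqref{eq:total} cannot be reduced, apart from logarithms, by a method that moves one coordinate at a time and stays near equilibrium. The following statement concerns that class of methods only; it is not an oracle lower bound.

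\begin{proposition}[A limit for coordinate methods]\label{prop:lower}
Let $d$ be even and $U(x)=\frac m2\norm x^2+\beta\sum_{j\le d/2}\abs{x_{2j-1}-x_{2j}}$, so that $\kappa=1+\beta^2/m$. Let $X_0,\dots,X_n$ be random vectors whose laws have relative entropy at most $\log d$ with respect to $\pi$. Suppose that consecutive vectors differ in at most one coordinate, and that $X_0,X_n$ are independent with law $\pi$. Then
\[
  n\ge\frac{d\sqrt{\kappa-1}}{16\log d}.
\]
\end{proposition}

\section{Proof of the Main Results}\label{sec:main-proof}

We first state two propositions, which are proved in Sections~\ref{sec:balance} and~\ref{sec:transport}. We then deduce Theorems~\ref{thm:contraction} and~\ref{thm:complexity} from them. Theorem~\ref{thm:time} is proved in Appendix~\ref{app:implementation}.

\subsection{The two technical inputs}

Let $\E_i$ denote conditional expectation under $\Pi$ given $y$, $p$ and $(z_k)_{k\ne i}$. The conditional density of $z_i$ is Lipschitz on $[-1,1]$ and vanishes at both ends. Hence, for every bounded absolutely continuous function $v$ of $z_i$,
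\begin{equation}\label{eq:stein}
  \E_iv'=\E_i[s_iv].
\end{equation}
Taking $v=1$ gives $\E_ir_i^+=\E_ir_i^-$.

Call an input law $\mu$ \emph{regular} if $\dd\mu/\dd\pi$ is bounded above and below by positive constants. Let $\rho$ be the law of $(y,p,z)$ at time $\tau$. Its $x$-marginal is $\mu P$. Since $\tau$ is exponential, $\rho/\gamma$ is also the expected occupation measure of the round. Write
\begin{equation}\label{eq:defs}
\begin{gathered}
  q:=\frac{\dd\rho}{\dd\Pi},\qquad
  c_i:=\frac{\E_i[r_i^-q]}{\E_ir_i^-},\qquad
  K:=\KL(\rho\|\Pi),\\
  D_i:=\E_\Pi[a_i\theta(q,c_i)],\qquad
  D_{\mathrm p}:=\E_\rho\KL\bigl(\rho(p\mid y)\,\|\,\varphi\bigr).
\end{gathered}
\end{equation}

\begin{proposition}[Balance laws for one round]\label{prop:balance}
Under Assumption~\ref{ass:general}, a round with input law $\pi$ almost surely has finitely many updates, and $\rho=\Pi$. For a regular input law $\mu$, the ratio $q$ is bounded above and below by positive constants, and
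\begin{equation}\label{eq:dissipation}
  \sum_i\frac{D_i}{2\gamma\sigma_i}\le\KL(\mu\|\pi)-K .
\end{equation}
Moreover, for every $C^1$ vector field $\xi$ on $\R^d$ with bounded derivative,
\begin{equation}\label{eq:momentum}
  \E_\rho\bigl[p^\top\nabla\xi(y)\,p\bigr]
  =\E_\rho\ip{\nabla U(x)+\gamma p}{\xi(y)} .
\end{equation}
\end{proposition}

\begin{proposition}[Two-level transport inequality]\label{prop:transport}
Under Assumption~\ref{ass:general}, for every regular input law,
\begin{equation}\label{eq:transport}
  K\le11D_{\mathrm p}+6\sum_iD_i .
\end{equation}
\end{proposition}

\subsection{Proof of the contraction theorem}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Finiteness and invariance are contained in Proposition~\ref{prop:balance}. At equilibrium, the expected number of updates is $\gamma^{-1}\sum_i\E_\Pi r_i^-$. Since $\E_\Pi[p_is_i]=0$ and $\E_\Pi a_i=12+\sigma_i^2\cI_i$, this equals \eqref{eq:stationary-count}.

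Let $\mu$ be regular, and put $H:=\KL(\mu\|\pi)$ and $H':=\KL(\mu P\|\pi)$. Convexity, the chain rule and data processing give
\[
  0\le D_{\mathrm p}\le\E_\rho\KL\bigl(\rho(p\mid y,z)\|\varphi\bigr)
  =K-\KL(\rho^{y,z}\|\Pi^{y,z})\le K-H',
\]
where superscripts denote marginals. Since $\gamma\sigma_i\le1$, inequality \eqref{eq:dissipation} gives $\sum_iD_i\le2(H-K)$. By \eqref{eq:transport},
\[
  H'\le K\le11(K-H')+12(H-K)\le12(H-H').
\]
This is \eqref{eq:contraction}.

For a general $\mu$ of finite relative entropy, clip $\dd\mu/\dd\pi$ to $[1/n,n]$ and normalize, obtaining regular laws $\mu^{(n)}$. By dominated convergence, their densities converge almost everywhere and in $L^1$, and $\KL(\mu^{(n)}\|\pi)\to\KL(\mu\|\pi)$. Then $\mu^{(n)}P\to\mu P$ in total variation, and lower semicontinuity completes the proof.
\end{proof}

\subsection{The cost of a round away from equilibrium}

\begin{lemma}[Drift moment]\label{lem:drift}
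Under Assumption~\ref{ass:composite}, every probability measure $\nu$ satisfies
\[
  \E_\nu\norm{\nabla U}^2\le10R^2+16L_f\KL(\nu\|\pi).
\]
\end{lemma}

\begin{proof}
For $n\ge1$ and $0\le t\le1/(8L_f)$, let $\eta_t:=\exp(t\min\{\norm{\nabla f}^2,n\})$. The field $\eta_t\nabla f$ is Lipschitz and $\pi$ has Gaussian tails. Integration by parts therefore gives
\[
  \E_\pi\bigl[\eta_t\ip{\nabla f}{\nabla U}\bigr]
  =\E_\pi\operatorname{div}(\eta_t\nabla f)
  \le\E_\pi\bigl[\eta_t(\tau_f+2tL_f\norm{\nabla f}^2)\bigr].
\]
Also $\ip{\nabla f}{\nabla U}\ge\frac12\norm{\nabla f}^2-\frac12G^2$. Hence
\[
  \frac{\dd}{\dd t}\E_\pi\eta_t
  \le\E_\pi[\eta_t\norm{\nabla f}^2]
  \le(4\tau_f+2G^2)\E_\pi\eta_t\le4R^2\E_\pi\eta_t .
\]
Integrating in $t$ and letting $n\to\infty$ gives $\log\E_\pi e^{\norm{\nabla f}^2/(8L_f)}\le R^2/(2L_f)$. By \eqref{eq:DV}, we get $\E_\nu\norm{\nabla f}^2\le4R^2+8L_f\KL(\nu\|\pi)$. Finally, $\norm{\nabla U}^2\le2\norm{\nabla f}^2+2G^2$.
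\end{proof}

Define the \emph{work} of a round with input law $\mu$ by
\begin{equation}\label{eq:work-def}
  \cW(\mu):=\E\int_0^\tau\sum_i\frac{a_i}{\sigma_i}\dd t
  =\sum_i\frac{\E_\rho a_i}{\gamma\sigma_i}.
\end{equation}
By \eqref{eq:rates}, the expected number of updates is at most $\frac32\cW(\mu)$.

\begin{lemma}[Work bound]\label{lem:work}
Under Assumption~\ref{ass:composite}, let all widths equal $\sigma\le m^{-1/2}$, and let $H=\KL(\mu\|\pi)<\infty$. Then
\begin{equation}\label{eq:work}
  \cW(\mu)\le\frac C{\sqrt m}\Bigl\{\frac{d+H}{\sigma}+\sigma(R^2+L_fH)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The work is the integral of a nonnegative function against $\mu$. By Fatou's lemma and the clipping used above, we may assume that $\mu$ is regular.

The term $w'(z_i)^2$ has no exponential moment, so we control it by the dissipation. The conditional density of $z_i$ vanishes to second order at $\pm1$, so \eqref{eq:stein} also holds for $v=w'$. With \eqref{eq:w}, this gives
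\[
  \tfrac12\E_iw'^2=4+\E_i[(z_i-b_i)w']
  \le4+\tfrac14\E_iw'^2+\E_i(z_i-b_i)^2 .
\]
Thus $\E_iw'^2\le24\,\E_i(1+b_i^2)$. By \eqref{eq:theta},
\[
  q\le2c_i+2\theta(q,c_i),\qquad c_i\le2q+2\theta(q,c_i).
\]
Since $c_i$ does not depend on $z_i$, it follows that
\[
  \E_\rho w'(z_i)^2
  \le48\,\E_\Pi[c_i(1+b_i^2)]+2D_i
  \le96\,\E_\rho(1+b_i^2)+98D_i .
\]
Summing over $i$ and using \eqref{eq:dissipation}, we obtain
\[
  \cW(\mu)\le\frac C{\gamma\sigma}
  \Bigl\{d+\E_\rho\norm p^2+\sigma^2\E_\rho\norm{\nabla U(x)}^2\Bigr\}+CH .
\]
Now $K\le H$, and \eqref{eq:DV} with $F=\norm p^2/4$ gives $\E_\rho\norm p^2\le4H+2d$. Lemma~\ref{lem:drift}, applied to $\mu P$, bounds the drift term. The last term is absorbed because $\gamma\sigma\le1$.
\end{proof}

In particular, once $H\le\min\{d,R^2/L_f\}$, the choice $\sigma=\sqrt d/R$ gives $\cW(\mu)\le CR\sqrt{d/m}$. After burn-in, the curvature therefore enters only through the constant $R$ of \eqref{eq:R}.

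\subsection{Proof of the end-to-end complexity theorem}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Since $L_f\sigma^2\le1$ and $G\sigma\le\sqrt d$,
\[
  \E_{\mu_0}U\le U(x_0)+\tfrac12L_f\sigma^2d+G\sigma\sqrt d\le\min U+\tfrac52d .
\]
Strong convexity gives $\int e^{-(U-\min U)}\le\int e^{-m\norm x^2/2}\dd x$. Combining this with the entropy of the Gaussian $\mu_0$,
\[
  H_0:=\KL(\mu_0\|\pi)
  \le\frac52d-\frac d2+\frac d2\log\frac1{m\sigma^2}
  =\frac d2(4+\log\kappa).
\]
Theorem~\ref{thm:contraction} gives $H_k:=\KL(\mu_0P^k\|\pi)\le(12/13)^kH_0$, and so $H_N\le\varepsilon^2/2$. The inequalities of Talagrand and Pinsker give the other two accuracy bounds.

By \eqref{eq:kappa} and \eqref{eq:work}, we have $\cW(\mu_0P^k)\le C\sqrt\kappa\,(d+H_k)$. Therefore
\begin{equation}\label{eq:total-work}
  \sum_{k<N}\cW(\mu_0P^k)\le C\sqrt\kappa\,(dN+13H_0)
  \le Cd\sqrt\kappa\,\log(ed\kappa/\varepsilon),
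\end{equation}
which proves \eqref{eq:total}.
\end{proof}

\subsection{Proof of the limit for coordinate methods}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $S(x):=\max_j\abs{x_{2j-1}-x_{2j}}$. Under $\pi$, each difference has density proportional to $e^{-\beta\abs t-mt^2/4}$. Its modulus is stochastically dominated by an exponential variable of rate $\beta$, so $\E_\pi e^{\beta S/2}\le d$. By \eqref{eq:DV}, we get $\E S(X_k)\le4\beta^{-1}\log d$.

A move in one coordinate has length at most $S(X_k)+S(X_{k+1})$. Hence
\[
  \E\norm{X_n-X_0}_1\le8n\beta^{-1}\log d .
\]
On the other hand, each sum $x_{2j-1}+x_{2j}$ has law $N(0,2/m)$ under $\pi$. Independence of $X_0$ and $X_n$ then gives $\E\norm{X_n-X_0}_1\ge d/(2\sqrt m)$. Comparing the two bounds proves the claim.
\end{proof}

\section{Invariance and the Balance Laws}\label{sec:balance}

This section proves Proposition~\ref{prop:balance}. The process is piecewise deterministic in the sense of Davis \citep{Davis}. Its rates are unbounded and may be discontinuous, so we verify what we need directly.

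\subsection{Construction and invariance}

Let $\Phi_t$ be the flow \eqref{eq:flow} on all of $\R^{3d}$, and let $\cX$ denote differentiation along it. In the coordinates $(x,y,p)$,
\[
  \Phi_t(x,y,p)=\bigl(x,\ y+tp-\tfrac12t^2\nabla U(x),\ p-t\nabla U(x)\bigr).
\]
Thus $\Phi_t$ preserves Lebesgue measure. On $\Omega$,
\begin{equation}\label{eq:XPi}
  \cX\Pi=\Pi\sum_i\frac{p_is_i}{\sigma_i}=\Pi\sum_i(r_i^+-r_i^-).
\end{equation}
Put $\Lambda:=\gamma+\sum_ir_i^-$ on $\Omega$ and $\Lambda:=\infty$ outside it. Densities are extended by zero outside $\Omega$.

If a flow line reaches $\abs{z_i}=1$ at time $t_*$, then $1-z_i^2=O(\abs{t-t_*})$. By \eqref{eq:w} and \eqref{eq:rates}, $r_i^-\ge(1-z_i^2)^{-2}/(2\sigma_i)$, which is not integrable near $t_*$. Hence the process almost surely jumps or stops before it reaches the boundary.

For a nonnegative density $u$ on $\Omega$, define
\[
  \sR u:=\int_0^\infty(u\circ\Phi_{-t})\exp\Bigl\{-\int_0^t\Lambda\circ\Phi_{-t'}\dd t'\Bigr\}\dd t,
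  \qquad
  \sJ u:=\Pi\sum_ir_i^+\frac{\E_i[r_i^-u/\Pi]}{\E_ir_i^+}.
\]
A flow segment started with density $u$ has occupation density $\sR u$. A segment with occupation density $u$ produces post-update states with density $\sJ u$. Let $\rho_0$ be the law after Step~1. The occupation density of the segment that follows exactly $n$ updates is then $(\sR\sJ)^n\sR\rho_0$. On the event that the round has finitely many updates, its terminal state has density
\begin{equation}\label{eq:series}
  \rho=\gamma\sum_{n\ge0}(\sR\sJ)^n\sR\rho_0 .
\end{equation}
The expected number of updates is $\gamma^{-1}\int\rho\sum_ir_i^-$.

Since $\E_ir_i^+=\E_ir_i^-$, we have $\sJ\Pi=\Pi\sum_ir_i^+$. So \eqref{eq:XPi} reads $\cX\Pi+\Lambda\Pi=\gamma\Pi+\sJ\Pi$. Integrate this equation backward along a flow line. The boundary term vanishes, because $\Pi$ is bounded and the integral of $\Lambda$ diverges. We obtain
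\[
  \Pi=\gamma\sR\Pi+\sR\sJ\Pi .
\]
Iterating this identity shows that $\rho\le\Pi$ when $\rho_0=\Pi$. The expected number of updates is then at most $\gamma^{-1}\sum_i\E_\Pi r_i^-$, which is finite by Assumption~\ref{ass:general}. Hence the round almost surely has finitely many updates, $\rho$ has mass one, and $\rho=\Pi$.

\subsection{The equation for the density ratio}

Let $\mu$ be regular and put $q_0:=\dd\rho_0/\dd\Pi=(\dd\mu/\dd\pi)(x)$. By positivity of \eqref{eq:series} and invariance, $q$ obeys the same constant upper and lower bounds as $q_0$. So does each $c_i$.

The series also gives $\rho=\sR(\gamma\rho_0+\sJ\rho)$. Hence $q$ has a version that is locally absolutely continuous along almost every flow line in $\Omega$. Using \eqref{eq:XPi}, we find
\begin{equation}\label{eq:Xq}
  \cX q=\gamma(q_0-q)+\sum_ir_i^+(c_i-q).
\end{equation}

We need one integration-by-parts rule. Let $\phi$ be bounded on bounded subsets of $\Omega$ and locally absolutely continuous along almost every flow line. Suppose that $\abs{\cX\phi}+\abs\phi\sum_ia_i$ is $\Pi$-integrable. Then
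\begin{equation}\label{eq:ibp}
  \E_\Pi\Bigl[\cX\phi+\phi\sum_i(r_i^+-r_i^-)\Bigr]=0 .
\end{equation}
Indeed, almost every flow line meets $\partial\Omega$ finitely often, and $\phi\Pi$ tends to zero at those times. Thus
\[
  (\phi\Pi)\circ\Phi_1-\phi\Pi=\int_0^1\bigl(\cX(\phi\Pi)\bigr)\circ\Phi_t\dd t
  \qquad\text{a.e. on }\R^{3d}.
\]
Integrating over $\R^{3d}$, and using volume preservation and \eqref{eq:XPi}, gives \eqref{eq:ibp}.

\subsection{Entropy dissipation}

Apply \eqref{eq:ibp} to $\phi=q\log q-q$, for which $\cX\phi=\log q\,\cX q$. By \eqref{eq:Xq},
\begin{equation}\label{eq:entropy-step}
  \gamma\E_\Pi[(q_0-q)\log q]
  =\sum_i\E_\Pi\bigl[r_i^-(q\log q-q)-r_i^+(c_i\log q-q)\bigr].
\end{equation}
The definition of $c_i$ and the identity $\E_ir_i^+=\E_ir_i^-$ give
\[
  \E_i\bigl[r_i^+(c_i\log c_i-c_i)-r_i^-(q\log c_i-c_i)\bigr]=0 .
\]
Adding this zero term turns the $i$th summand of \eqref{eq:entropy-step} into
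\[
  \E_\Pi\bigl[r_i^-\theta(q,c_i)+r_i^+\theta(c_i,q)\bigr]\ge\frac{D_i}{2\sigma_i}.
\]
Since $\KL(\rho_0\|\rho)\ge0$, we have $\E_\Pi[q_0\log q]\le\E_\Pi[q_0\log q_0]=\KL(\mu\|\pi)$. The left-hand side of \eqref{eq:entropy-step} is therefore at most $\gamma(\KL(\mu\|\pi)-K)$. This proves \eqref{eq:dissipation}.

\subsection{The momentum identity}

First let $\xi$ be bounded, and put $Q:=\ip p{\xi(y)}$. Then
\[
  \cX Q=p^\top\nabla\xi(y)\,p-\ip{\nabla U(x)}{\xi(y)} .
\]
The function $\phi=qQ$ is admissible in \eqref{eq:ibp}, because $p$ is Gaussian and independent of $(x,z)$ under $\Pi$. With \eqref{eq:Xq}, this gives
\[
  0=\E_\rho\cX Q+\gamma\E_\Pi[(q_0-q)Q]+\sum_i\E_\Pi\bigl[Q(r_i^+c_i-r_i^-q)\bigr].
\]
Each term of the sum vanishes on conditioning with $\E_i$, since $Q$ does not depend on $z$. Also $\E_\Pi[q_0Q]=0$, because the initial momentum is centered and independent of $y$. Hence $\E_\rho\cX Q=\gamma\E_\rho Q$, which is \eqref{eq:momentum}.

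For general $\xi$, use $\chi(y/n)\xi(y)$, where $\chi\in C_c^\infty$ equals one near the origin. These fields have uniformly bounded derivatives and uniformly linear growth. Since $y$, $p$ and $\nabla U(x)$ lie in $L^2(\rho)$, dominated convergence applies. Proposition~\ref{prop:balance} is proved.

\section{The Two-Level Transport Inequality}\label{sec:transport}

Throughout this section the input law is regular. Let $y^*=T(y)=\nabla\psi(y)$ be the Brenier map from $\rho^y$ to $\Pi^y$, with Alexandrov derivative $M$.

\subsection{The position estimate}

\begin{lemma}\label{lem:position}
We have
\[
  \E_\rho\bigl[\log\det M+\ip{\nabla U(x)}{y-y^*}\bigr]\le\frac92D_{\mathrm p}+\frac12K .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: testing with the Brenier map.}
For large $n$, let $\psi_n(y):=\inf_{y'}\{\psi(y')+n\norm{y-y'}\}$. This function is convex and $n$-Lipschitz, and on each compact set it equals $\psi$ once $n$ is large enough. Moreover, $\norm{\nabla\psi_n}\le\norm T$ almost everywhere, because $\nabla\psi_n=T$ wherever $\norm T\le n$.

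Apply \eqref{eq:momentum} to the gradient of a mollification of $\psi_n$. As the mollification scale tends to zero, these gradients converge boundedly almost everywhere. Their derivatives are positive semidefinite and converge to the Alexandrov Hessian of $\psi_n$ wherever it exists. Use Fatou's lemma on the left of \eqref{eq:momentum} and dominated convergence on the right, and then do the same as $n\to\infty$. Since $T\in L^2(\rho^y)$, we obtain
\[
  \E_\rho[p^\top Mp]\le\E_\rho\ip{\nabla U(x)+\gamma p}{y^*}<\infty .
\]
Combining this with \eqref{eq:momentum} for $\xi(y)=y$ gives
\begin{equation}\label{eq:force}
  \E_\rho\ip{\nabla U(x)}{y-y^*}
  \le\E_\rho[p^\top(I-M)p]-\gamma\E_\rho\ip p{y-y^*}.
\end{equation}

\medskip\noindent\textbf{Step 2: the quadratic term.}
Fix $y$. The function $F(p)=\frac12\{\log\det M+p^\top(I-M)p\}$ satisfies $\E_\varphi e^F=1$. Apply \eqref{eq:DV} to $\rho(p\mid y)$ and average over $y$ to get
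\begin{equation}\label{eq:stress}
  \E_\rho\bigl[\log\det M+p^\top(I-M)p\bigr]\le2D_{\mathrm p}.
\end{equation}

\medskip\noindent\textbf{Step 3: the linear term.}
Inequality \eqref{eq:DV} with linear $F$ gives $\E_\rho\norm{\E_\rho[p\mid y]}^2\le2D_{\mathrm p}$. Under $\Pi$, the vector $(\gamma x,2z)$ is $1$-strongly log-concave, because $w''\ge4$. Since $\gamma\sigma_i\le1$, the linear map $(\gamma x,2z)\mapsto\gamma y=\gamma x-\gamma\Sigma z$ has squared norm at most $5/4$. Talagrand's inequality therefore yields
\[
  \gamma^2\E_\rho\norm{y-y^*}^2=\gamma^2W_2^2(\rho^y,\Pi^y)\le\tfrac52K .
\]
By Cauchy--Schwarz,
\[
  \gamma\abs{\E_\rho\ip p{y-y^*}}\le\sqrt{5D_{\mathrm p}K}\le\tfrac52D_{\mathrm p}+\tfrac12K .
\]
Together with \eqref{eq:force} and \eqref{eq:stress}, this proves the lemma.
\end{proof}

\subsection{A one-dimensional inequality without curvature}

The next lemma takes the place of a smoothness assumption. It uses the boundedness of the offset and the weight $a_i$ in the dissipation.

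\begin{lemma}\label{lem:one-dimensional}
Fix all variables except $z_i$. Let $v$ be an absolutely continuous function of $z_i$ with $\abs v\le2$ and $j:=1+v'>0$ almost everywhere. Then
\[
  \E_i\bigl[q(\log j-s_iv-2v^2)\bigr]\le3\,\E_i[a_i\theta(q,c_i)] .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:stein}, $c_i\E_i[j-1-s_iv]=0$. The left-hand side therefore equals
\[
  \E_i\bigl[q\log j-c_i(j-1)\bigr]+\E_i\bigl[(c_i-q)s_iv-2qv^2\bigr].
\]
The first integrand is at most $\theta(q,c_i)$ by \eqref{eq:theta}. For the second, put $\delta:=\sqrt{c_i}-\sqrt q$, so that $c_i-q=\delta^2+2\delta\sqrt q$. Using $\abs v\le2$ and completing the square,
\[
  (c_i-q)s_iv-2qv^2
  \le2\abs{s_i}\delta^2+2\delta s_i\sqrt q\,v-2qv^2
  \le\bigl(2\abs{s_i}+\tfrac12s_i^2\bigr)\delta^2 .
\]
Finally, $\delta^2\le\theta(q,c_i)$ by \eqref{eq:theta}, and $1+2\abs{s_i}+\frac12s_i^2\le3+s_i^2\le3a_i$.
\end{proof}

\subsection{Combining the two maps}

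\begin{proof}[Proof of Proposition~\ref{prop:transport}]
For almost every $(y,p)$, let $z\mapsto z^*$ be the Knothe--Rosenblatt map from $\rho(z\mid y,p)$ to the conditional density $\Pi(z\mid y^*)$. These densities satisfy the conditions of Section~\ref{sec:maps}. Put
\[
  v:=z^*-z,\qquad x^*:=y^*+\Sigma z^* .
\]
Multiplying \eqref{eq:MA} and \eqref{eq:KR} gives
\[
  \rho(y,p,z)=\rho(p\mid y)\,\Pi^{y,z}(y^*,z^*)\,\det M\prod_ij_i .
\]
Hence, almost everywhere,
\[
  \log q=\log\frac{\rho(p\mid y)}{\varphi(p)}+\log\det M+U(x)-U(x^*)
  +\sum_i\bigl\{\log j_i+w(z_i)-w(z_i^*)\bigr\}.
\]
Convexity of $U$ and the bound $w''\ge4$ give
\[
  U(x)-U(x^*)\le\ip{\nabla U(x)}{y-y^*}-\sum_ib_iv_i,
  \qquad
  w(z_i)-w(z_i^*)\le-w'(z_i)v_i-2v_i^2 .
\]
Therefore
\[
  \log q\le\log\frac{\rho(p\mid y)}{\varphi(p)}
  +\bigl\{\log\det M+\ip{\nabla U(x)}{y-y^*}\bigr\}
  +\sum_i\bigl\{\log j_i-s_iv_i-2v_i^2\bigr\}.
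\]
Every term on the right has a $\rho$-integrable positive part. For the logarithms, use $\log\det M\le\tr M$, $\log j_i\le j_i$, the bounds on $q$, and the finiteness of $\E_\Pi\tr M=\E_\Pi[p^\top Mp]$ and $\E_\Pi j_i=1+\E_\Pi[s_iv_i]$.

Integrate against $\rho$. The first term gives $D_{\mathrm p}$, and Lemma~\ref{lem:position} bounds the second. Since $z_i$ and $z_i^*$ lie in $(-1,1)$, we have $\abs{v_i}\le2$. Also $\partial v_i/\partial z_i=j_i-1$. So Lemma~\ref{lem:one-dimensional} bounds the integral of the $i$th summand by $3D_i$. Thus
\[
  K\le\tfrac{11}2D_{\mathrm p}+\tfrac12K+3\sum_iD_i .
\]
As $K$ is finite, this is \eqref{eq:transport}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Mean curvature, which controls the discretization error of MYULA, also controls the cost of a sampler with no stationary bias. Our sampler contracts relative entropy by a universal factor for every finite strongly convex potential with finite Fisher information, and its equilibrium cost is of order $\sum_i\sqrt{\cI_i/m}$ coordinate updates per round. For composite targets it needs $O(\sqrt\kappa\log(ed\kappa/\varepsilon))$ sweeps from a Gaussian start, with $\kappa=(L_f+G^2/d)/m$. For total-variation posteriors this is a nearly linear running time at a square-root rate.

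Two limitations remain. The burn-in bound involves $L_f$, whereas the bound after burn-in involves only $\tau_f/d$. Hard constraints are not covered, because they generally make the Fisher information infinite.

\appendix

\section{Exact Implementation for Local Models}\label{app:implementation}

We prove Theorem~\ref{thm:time}. Here $\sigma=(L_f+\beta^2)^{-1/2}$, and $\nabla U$ is the sum of the subgradients returned for the individual terms.

\subsection{Drawing one coordinate}

With the other variables fixed, let $u(z_i):=U(x)$ and $\bar b:=u'(0)$. On $(-1,1)$,
\[
  \abs{u'-\bar b}\le\sigma^2L_f+2\sigma\beta\le3 .
\]
Assume $\bar b\ge0$; the other case follows by reflection. Put $t:=1+z_i\in(0,2)$. The required density is proportional to the computable function
\[
  F(t):=\sigma r_i^+\,(1-z_i^2)^2\,e^{u(-1)-u(z_i)} .
\]
By \eqref{eq:w}, \eqref{eq:rates} and the bound on $u'-\bar b$,
\[
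  F(t)\asymp\bigl\{1+(p_i^2+\bar b^2)\,t^2(2-t)^2\bigr\}e^{-(1+\bar b)t}.
\]
Let $E(t):=\{1+(p_i^2+\bar b^2)t^2\}e^{-(1+\bar b)t}$ for $t>0$, and extend $F$ by zero. Then $F\le CE$ everywhere, and $F\ge cE$ on $(0,1]$.

After normalization, $E$ is an explicit mixture of gamma densities with shapes $1$ and $3$ and rate $1+\bar b\ge1$. It can be sampled in constant time, and it gives mass at least $c$ to $(0,1]$. Rejection sampling from $E$ therefore needs $O(1)$ trials in expectation. Each trial evaluates at most $\Delta$ terms of $U$.

\subsection{Drawing the update times}

We use Poisson thinning \citep{LS} on short time windows, with a priority queue as in the local bouncy particle sampler \citep{BVD}. Lu and Luo \citep{LuLuo} use windowed thinning for other piecewise deterministic samplers.

Call two coordinates neighbors if they occur in a common term. Between updates of its neighbors, which include itself, coordinate $i$ has constant $b_i$. Its variables $(y_i,p_i,z_i)$ can then be computed at any time from stored values in $O(1)$ operations.

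Open a window for coordinate $i$ of length $\sigma/(8\bar a)$, where $\bar a$ is the current value of $a_i$. Let $\bar p$ and $\bar z$ be the current values of $p_i$ and $z_i$. Until the window expires or a neighbor is updated,
\[
  \abs{p_i-\bar p}\le\frac{\abs{b_i}}{8\bar a}\le\frac18,
  \qquad
  \abs{z_i-\bar z}\le\frac{\abs{\bar p}+1/8}{8\bar a}\le\frac1{4\sqrt{\bar a}}\le\frac{1-\bar z^2}4 ,
\]
where the last step uses \eqref{eq:w}. Thus $1-z_i^2\asymp1-\bar z^2$, and hence $a_i\asymp\bar a$, throughout the window.

During the window, generate proposals at the constant rate $C\bar a/\sigma$, which dominates $r_i^-$. Accept each one with probability $\sigma r_i^-/(C\bar a)$. Open a new window when the old one expires or a neighbor is updated. This simulates the update times exactly.

Each expired window contributes at least $c$ to $\int a_i/\sigma\dd t$, and the proposal rate is at most $Ca_i/\sigma$. By \eqref{eq:work-def}, the expected number of expirations and proposals in a round is $O(\cW(\mu))$. Each accepted proposal requires one coordinate draw and restarts at most $\Delta^2$ windows. A binary heap holding the next event of each coordinate costs $O(\log(ed))$ per operation. Starting and ending a round cost $O_\Delta(d)$, and $\cW(\mu)\ge d$.

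A round therefore takes expected time at most $C_\Delta\cW(\mu)\log(ed)$. Summing with \eqref{eq:total-work} proves Theorem~\ref{thm:time}.\hfill$\square$

\end{document}
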